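# Returns to Distinct Agents in Compositional Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of noisy agents can look for a correct answer by passing along a list of candidates, each member shortening it. Such a team can grow by consulting its members more often, or by recruiting members who order the wrong answers differently. We determine what each is worth in the Mallows curator–decider model of Shahkar, Song, Donahue and Ray Chaudhury. Suppose there are $m$ answers, and every agent has temperature $\phi$ and ranks the correct answer first. The least error attainable with $r$ distinct agents is $\phi^{\,m-\lceil (m-1)/r\rceil}$, up to a polynomial in $m$ that depends on neither $r$ nor $\phi$. The lower bound allows any number of adaptively chosen calls, while an explicit team matches it with one call per agent. In particular, no number of copies of an agent can halve its error. Agents who order the wrong answers independently at random fall well short of the optimum: their exponent has order $m^{1-1/r}$ rather than $m(1-1/r)$. For agents of unequal quality, including agents who misplace the correct answer, we find the optimal exponential rate exactly. Finally, in an optimally diverse pair with many answers, the more accurate agent should be the curator.

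**Contents.** 1 Introduction · 2 Related Work · 3 Model · 4 Returns to Repetition and Diversity · 5 Agents of Unequal Quality · 6 Conclusion · References · A Properties of the Mallows Model · B Omitted Proofs of Section 4 · C Omitted Proofs of Section 5 · D Beyond the Mallows Model

## 1 Introduction

Many decisions are reached by successive shortlisting. A retrieval system proposes candidates, a language model discards some, and a person chooses among the rest. Shahkar et al. [2026] model the two-agent case, in which a noisy *curator* hands a shortlist to a noisy *decider*. They prove that an agent who ranks the correct answer first gains from working with a copy of itself. They also prove that the best pair agrees on the correct answer and orders all wrong answers in opposite ways.

Repetition and diversity therefore both help, but these comparisons do not say by how much. The difference matters, because another call to an existing model is cheap and a new model is expensive. We ask:

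1. **Returns to distinct agents.** How accurate can a team be if it has $r$ different agents and may call them as often as it likes?
2. **Optimal disagreement.** A ranking has only one reverse. How should three or more agents disagree, and is independent disagreement enough?

The answers are already visible in a four-option question.

**Example 1.** *Let $x^\star$ be correct and let $1,2,3$ be wrong. Each agent perturbs its own reference ranking, and each inverted pair costs a small factor $\phi$ in probability.*

- *With one reference ranking, the least possible error has order $\phi$, however the calls are arranged. With two, it has order $\phi^2$.*
- *Let agents with rankings $(x^\star,1,2,3)$, $(x^\star,1,3,2)$ and $(x^\star,2,3,1)$ delete one answer each, in this order. The error has order $\phi^3$.*
- *Change the second ranking to $(x^\star,3,1,2)$. Each agent still puts a different answer last. But one swap now makes the second agent spare answer $2$, and one more makes the third agent choose it. The error returns to order $\phi^2$.*

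**Our contributions:** Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats agents of equal temperature. We prove a lower bound on the error of every team (Theorem 1), construct teams that match it (Theorem 2), and analyze independently drawn agents (Theorem 3). For fixed $\phi$ and $r\ge2$, with $m$ answers and the correct one ranked first, the outcome is as follows.

| Orders of the wrong answers | $\ln(1/\text{error})$ of the best team |
|---|---|
| Identical | $\Theta(1)$ |
| Independent and uniform | $\Theta(m^{1-1/r})$ |
| Optimal | $(1-1/r)\,m\ln(1/\phi)+O(\log m)$ |

Section 5 allows the agents to differ in temperature and in where they place the correct answer. Theorem 4 gives the optimal exponential rate, and hence a test for whether a weaker agent improves it. Theorem 5 determines who should go first in a pair. The lower bounds depend on Mallows noise, as Appendix D explains.

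## 2 Related Work

**Curators and deciders.** Donahue et al. [2024] prove complementarity for identical Mallows agents with a shortlist of two. For three outcomes and a shared reference ranking, they show that the more accurate agent should decide. Song et al. [2025, Theorem 2] and Shahkar et al. [2026, Theorem 4] identify reversal as the best form of disagreement for a pair. The latter paper suggests longer compositions as future work. To our knowledge, the optimal error exponent was not known even for two agents. Our construction reduces to their reversed pair when $r=2$.

**Diversity in teams.** Hong and Page [2004] give a model in which diverse problem solvers outperform individually stronger ones. Jiang et al. [2014] prove that voting among copies of a biased agent keeps making mistakes, while a growing diverse team becomes perfect. Yang et al. [2026] distinguish the number of calls from the number of effective information channels, using information-theoretic bounds and experiments on voting and debate. The general idea that copies saturate is thus established. We obtain matching bounds for composition, where copies saturate even when their reference ranking is correct.

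**Sequential elimination.** Without noise, our protocol is sincere voting by sequential elimination [Bouveret et al., 2017, Pavloff et al., 2022], which descends from voting by veto [Mueller, 1978]. Those works study welfare and strategic behavior. The counting step in our lower bound is the bound on the depth of agreement in fallback bargaining [Brams and Kilgour, 2001]. Lagziel and Lehrer [2021] study repeated noisy screening against thresholds, where many stages can approach the first-best outcome.

**Ranking models.** The facts we use about the model of Mallows [1957] are standard. See, for example, Braverman and Mossel [2009] for its geometric tails. Appendix A includes short proofs.

## 3 Model

**Outcomes.** There are $m=n+1$ outcomes: the *top outcome* $x^\star$ and a set $W$ of $n\ge2$ wrong outcomes. The *error* of a team is the probability that it does not return $x^\star$.

**Definition 3.1 (Mallows agent).** *An agent $a$ has a reference ranking $\sigma_a$ of all outcomes and a temperature $\phi_a\in(0,1)$. When called, it draws a fresh ranking $\pi$ with probability proportional to $\phi_a^{K(\pi,\sigma_a)}$, where $K$ counts the pairs that the two rankings order differently.*

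For $y\in W$, let $q_a(y)\in\{1,\dots,n\}$ be the rank of $y$ among the wrong outcomes in $\sigma_a$. Let $s_a$ be the number of wrong outcomes preceding $x^\star$ in $\sigma_a$. We call these the agent's *mistakes*. Write
$$Z_j(\phi)=1+\phi+\dots+\phi^{j-1}\le\min\{j,\,1/(1-\phi)\}.$$

**Definition 3.2 (Pool and chain).** *A pool is a finite set of agents. A chain is a sequence of calls $(a_t,L_t)$, where $a_t$ belongs to the pool and the positive integers $L_t$ sum to $n$. At call $t$, agent $a_t$ draws a ranking and deletes the $L_t$ lowest surviving outcomes. The last survivor is returned.*

An agent may be called many times. A chain of two calls is the curator–decider model of Shahkar et al. As in their model, an agent ranks all outcomes and restricts that ranking to the survivors.

A chain is *adaptive* if $(a_t,L_t)$ may depend on the earlier draws. All our lower bounds on error hold for adaptive chains, and all our constructions are non-adaptive.

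**Costs.** In a call to agent $a$, write $z\succ y$ if the drawn ranking puts $z$ above $y$. For distinct $y,z\in W$, the event $z\succ y$ has *cost* $q_a(z)-q_a(y)$, and the event $z\succ x^\star$ has cost $q_a(z)-s_a$. Costs may be negative.

**Lemma 1.** *An event of cost $g$ has probability at most $n\phi_a^{\,g}$.*

## 4 Returns to Repetition and Diversity

We first show what repeated calls cannot achieve, and then construct pools that reach this limit. Full proofs are in Appendix B.

### 4.1 Limits of repetition

A successful team must delete every wrong outcome. The next lemma shows that any attempt to delete one puts $x^\star$ at a proportional risk. Define
$$\theta_a(y)=\frac{\phi_a^{\,j-s_a}}{Z_{j+1}(\phi_a)},\qquad\text{where } j=\max\{q_a(y),s_a\}.$$

**Lemma 2.** *Suppose agent $a$ is asked to delete $L$ outcomes from a set containing $x^\star$ and $y\in W$. Then*
$$\Pr[x^\star\text{ is deleted}]\ \ge\ \theta_a(y)\,\Pr[x^\star\text{ or }y\text{ is deleted}].$$

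**Theorem 1.** *For every pool, every adaptive chain has error at least $\max_{y\in W}\min_a\theta_a(y)$.*

*Proof.* Fix $y$ and put $\theta=\min_a\theta_a(y)$. Only one outcome survives, so there is a first call $\tau$ that deletes $x^\star$ or $y$. Condition on any history with $\tau\ge t$ and on the choice of call $t$. Applying Lemma 2 and averaging over histories gives
$$\Pr[\tau=t,\ x^\star\text{ is deleted at call }t]\ge\theta\Pr[\tau=t].$$
Sum over $t$. □

**Corollary 1.** *Every chain of copies of an agent with no mistakes has error at least $\phi/(1+\phi)$. This exceeds half the error of the agent acting alone.*

*Proof.* Take $y$ with $q_a(y)=1$. Alone, the agent errs with probability $1-1/Z_m(\phi)<\phi$. □

### 4.2 Optimal diversity

For $1\le r\le n$, put
$$E_r=m-\lceil n/r\rceil .$$
Let $\mathrm{err}^*(r,s)$ be the least error over all chains and all pools of at most $r$ agents, each with temperature $\phi$ and $s$ mistakes.

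**Theorem 2.** *For every $\phi\in(0,1)$, $1\le r\le n$ and $0\le s<E_r$,*
$$\frac1m\,\phi^{\,E_r-s}\ \le\ \mathrm{err}^*(r,s)\ \le\ m^8\,\phi^{\,E_r-s}.$$
*The upper bound is achieved with one call per agent. If $s\ge E_r$, then $\mathrm{err}^*(r,s)\ge1-\phi$.*

The theorem gives the exact power of $\phi$ at low temperature for every $m$. It also gives the exact exponential rate as $m$ grows at any fixed temperature. For instance, ten agents who each rank 80% of the wrong outcomes above $x^\star$ can recover it with exponentially small error.

The upper bound comes from the following team.

**Definition 4.1 (Block-reversal team).** *Label the wrong outcomes $1,\dots,n$. Choose $L_1\le\dots\le L_r$ in $\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$ with sum $n$. Put*
$$k_0=n,\qquad k_t=k_{t-1}-L_t,\qquad B_t=\{k_t+1,\dots,k_{t-1}\}.$$
*To form agent $t$'s ranking, cut $B_t$ out of the list $(1,\dots,n)$, reverse it, and append it at the bottom. Then insert $x^\star$ after the first $s$ entries. The agents are called in the order $1,\dots,r$, and agent $t$ deletes $L_t$ outcomes.*

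*Proof sketch of Theorem 2.* By counting, some wrong outcome has rank at most $E_r$ for every agent. Theorem 1 then gives the lower bound.

For the upper bound, note that agent $t$ would delete exactly $B_t$ in the absence of noise. The danger, seen in Example 1, is that a member of $B_t$ escapes and then defeats $x^\star$ before a later agent. Reversal makes the outcomes that escape most easily the least attractive to later agents. We show that every failed run contains at most three comparisons, made in different calls, with total cost at least $E_r-s$. Because three suffice for any $r$, the union bound loses only a fixed polynomial. □

### 4.3 Independent diversity

Theorem 2 describes the best possible pool. A natural benchmark for agents developed separately is that they order the wrong outcomes independently.

**Theorem 3.** *Fix $r\ge2$, $\phi\in(0,1)$ and $\delta>0$. Let $r$ agents of temperature $\phi$ rank $x^\star$ first and order $W$ independently and uniformly at random. There are constants $\gamma_1,\gamma_2>0$ such that, for large $n$, both statements below hold with probability at least $1-\delta$ over the pool.*

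1. *A chain fixed before the pool is drawn, with one call per agent, has error at most $\exp(-\gamma_1n^{1-1/r})$.*
2. *Every adaptive chain has error at least $\exp(-\gamma_2n^{1-1/r})$.*

*Proof sketch.* The top $j$ wrong outcomes of $r$ independent lists have $n(j/n)^r$ common members on average. A common member therefore appears at $j\approx n^{1-1/r}$, and Theorem 1 applies. Conversely, we let agent $t$ keep on the order of $n^{1-t/r}$ outcomes. Every survivor then lies near the top of all the lists consulted so far, and no wrong outcome lies that high in all $r$ lists. □

For large $m$, two optimally different agents therefore beat any fixed number of independent ones.

## 5 Agents of Unequal Quality

We now drop the assumption that the agents are equally good. Call $c_a=\ln(1/\phi_a)$ the *precision* of agent $a$. A sequence of errors has *rate* $\lambda$ if it equals $\exp(-(\lambda+o(1))n)$ as $n\to\infty$. Full proofs are in Appendix C.

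### 5.1 The value of a weaker agent

**Theorem 4.** *Fix a finite number of agents, with precisions $c_a>0$ and $s_a=\lfloor\alpha_an\rfloor$ mistakes, where $\alpha_a\in[0,1)$. Minimize the error over their orders of $W$ and over all chains. If $\sum_a(1-\alpha_a)\le1$, the least error has rate $0$. Otherwise its rate is the unique $\lambda>0$ satisfying*
$$\sum_a\max\Big\{0,\ 1-\alpha_a-\frac{\lambda}{c_a}\Big\}=1.\tag{1}$$

*Proof sketch.* The term for agent $a$ is the fraction of wrong outcomes that it can delete at risk about $e^{-\lambda n}$. By Theorem 1, these fractions must cover $W$.

The proof of Theorem 2 trades the costs of different agents at par, so it does not give the converse here. Instead, each agent clears its share by single deletions, with $o(n)$ deletions to spare. An outcome that escapes must then be passed over many times, at a total cost quadratic in the number of times. □

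Two agents with no mistakes achieve rate $c_1c_2/(c_1+c_2)$. For large $m$, two arbitrarily noisy agents can thus beat any number of copies of an arbitrarily precise one. More generally, if a pool has optimal rate $\lambda>0$, a newcomer with parameters $(c,\alpha)$ raises the optimal rate **if and only if $c(1-\alpha)>\lambda$**.

### 5.2 Who should curate?

The construction for Theorem 4 works with the agents in any order. When each agent is called only once, the order matters.

**Theorem 5.** *Let a curator $a$ and a decider $b$ have no mistakes and be called once each. Minimize the error over their orders of $W$ and the shortlist size. The least error has rate*
$$\frac{c_ac_b}{c_a+c_b}\quad\text{if }c_a\ge c_b,\qquad\qquad \frac{c_a}{2}\quad\text{if }c_a\le c_b .$$
*If the precisions differ, the rate is strictly higher when the more precise agent curates.*

The reason is that a noisy curator may let the decider's favorite wrong outcome through. The decider then errs with probability bounded away from zero, whatever its fixed precision.

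This is the opposite of the order that Donahue et al. [2024] prove best for aligned agents on three outcomes. It also differs from the tendency in the four-option experiments of Shahkar et al. [2026], which favor a stronger decider.

## 6 Conclusion

**Contributions:** For Mallows agents of equal quality, the number of distinct agents determines the best error exponent of a compositional team, and further calls do not improve it. Block reversal extends the optimal reversed pair to every team size, in the sense of attaining this exponent. Independent disagreement obtains only a vanishing fraction of it. For unequal agents, equation (1) gives each member's contribution.

**Future directions:** We have not optimized the polynomial factor in Theorem 2. We do not know whether three or more unequal agents can always reach the rate in Theorem 4 with one call each. It would also be useful to characterize the best non-adaptive chain for an arbitrary given pool.

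## A Properties of the Mallows Model

**Lemma 3.** *Let $\pi$ be a Mallows ranking of $J$ outcomes with reference ranking $\sigma$ and temperature $\phi$.*

*(a) Let $I$ be a set of consecutive entries of $\sigma$. Define the pattern of $\pi$ by replacing the members of $I$ with blanks. The order that $\pi$ induces on $I$ is Mallows with parameters $(\sigma|_I,\phi)$, and is independent of the pattern.*

*(b) The $i$-th entry of $\sigma$ comes last with probability $\phi^{J-i}/Z_J$. For $0\le i<J$, the first entry has exactly $i$ outcomes above it with probability $\phi^i/Z_J$. The last entry has exactly $i$ outcomes below it with the same probability.*

*(c) If $u$ precedes $v$ in $\sigma$ by $g$ positions, then $\Pr[v\succ u]\le g\phi^g$.*

*Proof.* (a) Rankings correspond bijectively to pairs consisting of a pattern and an order on $I$. In $\sigma$, each outcome outside $I$ precedes all of $I$ or follows all of $I$. Hence $K(\pi,\sigma)$ is the number of inversions within $I$ plus a function of the pattern, and the probability factors.

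(b) Each placement fixes the number of inversions involving the given outcome, at $J-i$, $i$ and $i$ respectively. Summing over the orders of the other outcomes contributes a factor independent of $i$.

(c) By (a), we may assume that $\sigma$ has $g+1$ entries, begins with $u$ and ends with $v$. Let $X$ count the outcomes above $u$, and let $Y$ count the outcomes other than $u$ below $v$. Apply (a) to all outcomes except $u$, and then (b). This shows that $X$ and $Y$ are independent, with $\Pr[X\ge i]\le\phi^i$ and $\Pr[Y=j]\le\phi^j$. Since $v\succ u$ exactly when $X\ge g-Y$,
$$\Pr[v\succ u]\le\sum_{j=0}^{g-1}\phi^j\phi^{g-j}=g\phi^g.\qquad\square$$

*Proof of Lemma 1.* If $g\le0$, the bound is at least $1$. Otherwise the event inverts two outcomes whose distance in $\sigma_a$ is between $g$ and $n$. Apply Lemma 3(c). □

## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 2

Let $I$ consist of the first $j+1$ entries of $\sigma_a$. It contains both $y$ and $x^\star$, and $x^\star$ is its entry number $s_a+1$. Let $F$ be the event that fewer than $L$ surviving outcomes lie below the last blank of the pattern. This event depends only on the pattern.

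If $x^\star$ or $y$ is deleted, fewer than $L$ survivors lie below it, so $F$ occurs. Conversely, if $F$ occurs and $x^\star$ fills the last blank, then $x^\star$ is deleted. By Lemma 3(a) and (b), $x^\star$ fills the last blank with probability $\theta_a(y)$, independently of $F$. Therefore
$$\Pr[x^\star\text{ is deleted}]\ge\theta_a(y)\Pr[F]\ge\theta_a(y)\Pr[x^\star\text{ or }y\text{ is deleted}].\qquad\square$$

### B.2 Proof of Theorem 2

**Lower bound.** Each agent gives rank greater than $E_r$ to exactly $\lceil n/r\rceil-1$ wrong outcomes. Since $r(\lceil n/r\rceil-1)<n$, some $y$ has $q_a(y)\le E_r$ for all $a$. If $s<E_r$, then $\theta_a(y)\ge\phi^{E_r-s}/m$ for all $a$. If $s\ge E_r$, then $\theta_a(y)=1/Z_{s+1}(\phi)\ge1-\phi$. Apply Theorem 1.

**Upper bound.** In the block-reversal team,
$$q_t(y)=\begin{cases}y,&y\le k_t,\\ m+k_t-y,&y\in B_t,\\ y-L_t,&y>k_{t-1}.\end{cases}$$
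Members of $B_t$ have $q_t(y)\ge m-L_t$. Consequently
$$q_t(y)\ge y-L_t\quad\text{for all }t\text{ and }y.\tag{2}$$
Also $m-L_t\ge E_r$ for all $t$. Write $\succ_t$ for the ranking drawn at call $t$.

Suppose $x^\star$ is deleted at call $t$. That call leaves $k_t+1$ survivors, all wrong, so one of them has a label $z>k_t$. Then $z\succ_tx^\star$, and $z\in B_v$ for some $v\le t$. If $v<t$, then $q_t(z)=z-L_t$.

*Case 1: $v=t$.* The event $z\succ_tx^\star$ has cost at least $m-L_t-s\ge E_r-s$.

*Case 2: $v<t$, and call $v$ deletes some $w\le k_v$.* Since $z$ survives call $v$, we have $z\succ_vw$. The events $z\succ_tx^\star$ and $z\succ_vw$ have total cost
$$(z-L_t-s)+(m+k_v-z-w)\ge m-L_t-s\ge E_r-s.$$

*Case 3: $v<t$, and call $v$ deletes no label at most $k_v$.* Call $v$ deletes $|B_v|$ wrong outcomes and spares $z\in B_v$. It must therefore delete some $y>k_{v-1}$, and so $z\succ_vy$.

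After call $v$, exactly $k_v$ wrong outcomes survive, including $z>k_v$. Hence some $w\le k_v$ has been deleted, necessarily at a call $u<v$. The outcome $y$ survived call $u$, so $y\succ_uw$. Moreover $q_u(w)=w$, because $w\le k_v\le k_u$.

By (2), the events $z\succ_tx^\star$, $z\succ_vy$ and $y\succ_uw$ have total cost at least
$$\begin{aligned}
&(z-L_t-s)+\big(m+k_v-z-(y-L_v)\big)+(y-L_u-w)\\
&\qquad=(m-L_t-s)+(k_v-w)+(L_v-L_u)\ \ge\ E_r-s .
\end{aligned}$$
The last step uses $L_u\le L_v$.

The events in the three cases are specified by $z$, by $(t,z,w)$, and by $(t,z,y,u,w)$ respectively, since $z$ determines $v$. This gives at most $n$, $n^3$ and $n^5$ choices. For each fixed choice, the events concern different calls and are independent. Lemma 1 and a union bound show that the error is at most
$$(n\cdot n+n^3\cdot n^2+n^5\cdot n^3)\,\phi^{E_r-s}\le m^8\phi^{E_r-s}.\qquad\square$$

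### B.3 Proof of Theorem 3

For integers $j_1,\dots,j_t\in[1,n]$, let $N$ count the $y\in W$ with $q_i(y)\le j_i$ for all $i\le t$. Then $\mathbb EN=n\prod_i(j_i/n)$. Two distinct outcomes are both counted with probability
$$\prod_i\frac{j_i(j_i-1)}{n(n-1)}\le\prod_i(j_i/n)^2.$$
Hence $\operatorname{Var}N\le\mathbb EN$. By Chebyshev's inequality, $\Pr[N=0]\le1/\mathbb EN$, and $N/\mathbb EN\to1$ in probability whenever $\mathbb EN\to\infty$.

**Statement 2.** Choose $A>0$ with $A^{-r}\le\delta/3$, and set all $r$ thresholds to $j=\lceil An^{1-1/r}\rceil$. With probability at least $1-\delta/3$, some wrong outcome has rank at most $j$ for every agent. Theorem 1 then bounds the error below by $\phi^j/m$.

**Statement 1.** Define constants $M_0=1$, $b_t=4M_{t-1}+1$ and $M_t=M_{t-1}b_t$. Choose $\varepsilon>0$ with $M_{r-1}\varepsilon^r<\delta/3$. Put
$$d=\lceil\varepsilon n^{1-1/r}\rceil,\qquad \mu_t=n(d/n)^t,\qquad k_t=\lceil3M_{t-1}\mu_t\rceil\quad(1\le t<r),$$
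with $k_0=n$ and $k_r=0$. Since $\mu_t\sim\varepsilon^tn^{1-t/r}$, the $k_t$ are strictly decreasing for large $n$. Our chain lets agent $t$ keep $k_t+1$ outcomes.

Let $I_0=U_0=W$, and for $1\le t<r$ define
$$I_t=\{y:q_i(y)\le d\text{ for all }i\le t\},\qquad U_t=\{y:q_i(y)\le b_id\text{ for all }i\le t\}.$$
Consider three properties of the pool:

- (i) $|U_{t-1}\cap\{q_t\le2d\}|\le k_t$ for $1\le t<r$;
- (ii) $|I_{t-1}\cap\{q_t\le(b_t-1)d\}|\ge k_t$ for $1\le t<r$;
- (iii) $U_{r-1}\cap\{q_r\le d\}=\emptyset$.

The counts in (i) and (ii) have means $2M_{t-1}\mu_t$ and $4M_{t-1}\mu_t$, which tend to infinity. So (i) and (ii) hold with probability $1-o(1)$. The set in (iii) has expected size $M_{r-1}\mu_r$, which is below $\delta/3$ for large $n$. All three properties therefore hold with probability at least $1-2\delta/3$. Fix such a pool.

Let $G$ be the event that no call inverts a pair at distance at least $d$ in the caller's reference ranking. By Lemma 3(c), $G$ fails with probability at most $rm^3\phi^d$. It suffices to show that the chain succeeds on $G$.

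We claim that after call $t<r$, the outcome $x^\star$ survives and the set $S_t$ of wrong survivors satisfies $I_t\subseteq S_t\subseteq U_t$. This holds for $t=0$. Assume it for $t-1$.

Take $w\in I_t\cup\{x^\star\}$. On $G$, the outcome $w$ and all survivors drawn above it lie in $\{x^\star\}\cup(U_{t-1}\cap\{q_t\le2d\})$. By (i), this set has at most $k_t+1$ members, so $w$ is kept.

Now take $y\in S_{t-1}$ with $q_t(y)>b_td$. On $G$, it is drawn below $x^\star$ and below all the survivors counted in (ii). These are at least $k_t+1$ outcomes, so $y$ is deleted. This proves the claim.

By (iii), every member of $S_{r-1}$ has $q_r>d$. On $G$, the last agent therefore selects $x^\star$. □

## C Omitted Proofs of Section 5

### C.1 Proof of Theorem 4

Put $f_a(\mu)=\max\{0,1-\alpha_a-\mu/c_a\}$ and $f=\sum_af_a$. The function $f$ is continuous, strictly decreasing while positive, and eventually zero. Hence the claimed rate $\lambda\ge0$ is well defined. It satisfies $f(\mu)<1$ for $\mu>\lambda$, and $f(\mu)>1$ for $0<\mu<\lambda$.

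Fix $\mu>0$. Call $y$ *safe* for $a$ if $q_a(y)-s_a\ge\mu n/c_a$. The safe outcomes are the last $\ell_a$ wrong outcomes of $\sigma_a$, where $\ell_a=f_a(\mu)n+O(1)$.

**The rate is at most $\lambda$.** Let $\mu>\lambda$. For large $n$ we have $\sum_a\ell_a<n$, so some $y$ is safe for no agent. Then $\theta_a(y)\ge e^{-\mu n}/m$ for every $a$, and Theorem 1 gives the same bound on the error. Let $\mu\downarrow\lambda$. This also settles the case $\lambda=0$.

**The rate is at least $\lambda$.** Let $0<\mu<\lambda$. Use only the agents with $f_a(\mu)>0$, numbered $1,\dots,p$ in any order. Put $h=\lceil n^{2/3}\rceil$, and choose $C\subset W$ with $|C|=ph$. Since $f(\mu)>1$ and $|C|=o(n)$, for large $n$ we can partition $W\setminus C$ into sets $B_1,\dots,B_p$ with $|B_t|+|C|\le\ell_t$.

Let agent $t$'s order of $W$ end with $C$ followed by $B_t$. All of $C\cup B_t$ is then safe for agent $t$. The agents $t=1,\dots,p-1$ act in turn, with agent $t$ making $|B_t|+h$ calls that each delete one outcome. Agent $p$ then selects among the survivors.

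Consider an auxiliary run of the first $p-1$ turns. It uses the same drawn rankings but always deletes the lowest surviving *wrong* outcome. It agrees with the true run until $x^\star$ is deleted. In the auxiliary run, say that a call *passes over* $z\in W$ if $z$ survives the call and the deleted outcome precedes $z$ in the caller's reference ranking. Let $\mathcal B$ be the event that some agent passes over the same outcome $h$ times.

If $\mathcal B$ occurs, there are an agent, an outcome $z$, $h$ distinct calls and $h$ distinct outcomes $y_i$ preceding $z$, such that $z\succ y_i$ at the $i$-th of these calls. The costs of these independent events are distinct positive integers, so they sum to at least $h(h+1)/2$. By Lemma 1,
$$\Pr[\mathcal B]\le pn\cdot n^{2h}\cdot n^h\big(\max_a\phi_a\big)^{h(h+1)/2}=e^{-\Omega(n^{4/3})}.$$

Suppose $\mathcal B$ does not occur. Then no member of $B_t$ survives agent $t$'s turn. Indeed, if $z\in B_t$ survived, more than $h$ of that agent's deletions would lie outside $B_t$, and each would pass over $z$.

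The auxiliary run therefore deletes all of $B_1,\dots,B_{p-1}$ and exactly $(p-1)h$ other outcomes. Since $|C|=ph$, some member of $C$ survives throughout. All its final wrong survivors lie in $C\cup B_p$.

If the true run deletes $x^\star$ in a single-deletion call, then $x^\star$ is drawn below a member of $C$. If it deletes $x^\star$ in the final call, then $x^\star$ is drawn below a member of $C\cup B_p$. In either case, an outcome safe for the caller is drawn above $x^\star$. There are at most $n$ calls and $n$ wrong outcomes, so Lemma 1 bounds the error by
$$\Pr[\mathcal B]+n^3e^{-\mu n}.$$
Let $\mu\uparrow\lambda$. □

### C.2 Proof of Theorem 5

Let $k\in\{2,\dots,n\}$ be the shortlist size, and put $c=\min\{c_a,c_b\}$. In both cases, the claimed rate is $c_ac/(c_a+c)$.

**Achievability.** Label $W$ by $1,\dots,n$ and take the reversed pair $q_a(y)=y$, $q_b(y)=m-y$. If $x^\star$ is not shortlisted, the curator draws some $z\ge k$ above it. By Lemma 1, this has probability at most $n^2e^{-c_ak}$.

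If $x^\star$ is shortlisted, failure requires a shortlisted $z$ with $z\succ_bx^\star$. This event has cost $m-z$, which exceeds $m-k$ when $z<k$. When $z\ge k$, the shortlist omits some $y<k$, since it holds only $k-1$ wrong outcomes. Then $z\succ_ay$, and the two events have positive costs summing to $m-y>m-k$. Thus
$$\Pr[x^\star\text{ is shortlisted but not selected}]\le(n^2+n^4)\,e^{-c(m-k)}.\tag{3}$$
Taking $k=\lceil nc/(c_a+c)\rceil$ gives the claimed rate.

**Optimality.** If $c_a\ge c_b$, apply Theorem 4. Otherwise, consider any pair of rankings and any $k$. By Lemma 3(b), the curator omits $x^\star$ with probability at least $\phi_a^k/m$.

Let $y$ be the decider's first wrong outcome, and let $w$ be the last entry of $\sigma_a$. By Lemma 3(b), $w$ is shortlisted with probability at least $\phi_a^{m-k}/m$. The same bound holds for $y$. To see this, exchange $y$ and $w$ in each ranking that shortlists $w$ but not $y$. This map is injective, and it raises the probability of the ranking, because exchanging an inverted pair lowers the number of inversions.

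Independently of the shortlist, the decider draws $y$ above $x^\star$ with probability $\phi_b/(1+\phi_b)$, by Lemma 3(a). The team fails if this happens and $y$ is shortlisted. Its error is therefore at least
$$\frac{\phi_b}{2m}\,\phi_a^{\min\{k,\,m-k\}}\ \ge\ \frac{\phi_b}{2m}\,\phi_a^{m/2}.\qquad\square$$

## D Beyond the Mallows Model

Our upper bounds on error use only independence between calls and the pairwise bound in Lemma 3(c). They therefore also hold for Plackett–Luce agents who assign weights $1,\phi,\dots,\phi^n$ along their reference rankings. Such an agent inverts a pair at distance $g$ with probability $\phi^g/(1+\phi^g)$.

The lower bounds do not carry over. Take a reversed pair of these agents, with no mistakes and $k=\lceil n^{2/3}\rceil$. While $x^\star$ has not been drawn, the remaining weight is at least $1$. Summing over ordered lists of $k$ distinct wrong outcomes, the curator omits $x^\star$ with probability at most $n^k\phi^{k(k+1)/2}$. Together with (3), this gives error at most $\phi^{(1-o(1))n}$.

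No pool with these weights has error below $\phi^n/2$, since even if $x^\star$ reaches the last call, it loses there with at least that probability. With evenly spaced Plackett–Luce values, two agents thus already attain the best exponential rate. Under Mallows noise they attain half of it, and $r$ agents attain the fraction $1-1/r$.
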